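# Pointwise Learning to Rank and the Limits of the Equivalence between AdaBoost and RankBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

For bipartite preferences, AdaBoost with one intercept minimizes RankBoost's training objective. We study how much of this equivalence survives for other preference relations. We compare RankBoost with *pointwise learners*, which minimize a sum of per-instance losses depending on the score, the label, and any number of fitted auxiliary parameters. The answer is governed by the triangular rank $\tau$ of the relation, which is $L-1$ for $L$ rating grades and $Q$ for $Q$ bipartite queries.

For every partial order, no convex pointwise learner can guarantee a factor smaller than an explicit constant $\Lambda(\tau)\sim 4\tau/(e\ln\tau)^2$ on RankBoost's objective. This holds with only two real-valued features, and even if the scores are monotonically recalibrated afterwards. For series-parallel orders, which include ratings and queries, AdaBoost with $\tau$ intercepts guarantees this same factor on every convex hypothesis space. Over arbitrary hypothesis spaces the best factor is exactly $\tau$, for every relation and with nonconvex learners allowed. For the misranking error there is no such factor: for every non-bipartite partial order, each convex pointwise learner can misrank arbitrarily many times as many training pairs as RankBoost.

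**Keywords:** ranking, RankBoost, AdaBoost, ordinal regression, lower bounds

## 1. Introduction

Tomas keeps notes on the restaurants he visits and wants a ranked list of those he has not tried. At first he marks each one as good or bad. He can then train RankBoost (Freund et al., 2003), which pays for every pair consisting of a good and a bad restaurant, or AdaBoost, which pays for one restaurant at a time. Rudin and Schapire (2009), building on Rudin et al. (2005), proved that on the training set the choice does not matter in the limit. Given an intercept, AdaBoost minimizes RankBoost's objective and, barring ties, misranks the same number of pairs.

Now Tomas switches to five stars. He would still like to pay for one restaurant at a time, and he is willing to fit several thresholds, weight the grades, and change the loss. How close to RankBoost can he stay?

With linear scoring functions and a convex loss, he can guarantee a factor of about $1.35$ on RankBoost's objective, and he cannot guarantee less. This is a case of the first of our three main results.

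- *The optimal factor for convex learning.* For every partial order, each convex pointwise learner loses a factor of at least $\Lambda(\tau)$ in the worst case over linear hypothesis spaces (Theorem 5). For series-parallel orders, AdaBoost with $\tau$ intercepts loses no more (Theorem 3).

- *The optimal factor without convexity.* Over arbitrary hypothesis spaces, the best factor for a pointwise learner is exactly $\tau$. This holds for every preference relation, including nontransitive ones (Theorems 4 and 6).

- *No approximate equivalence for the misranking error.* For a partial order that is not bipartite, no convex pointwise learner stays within any constant factor of RankBoost's training error (Theorem 5).

The closest earlier work concerns two classes. Ertekin and Rudin (2011) extended the exact equivalence to the P-Norm Push. Kotłowski et al. (2011) and Agarwal (2014) bounded bipartite ranking regret by pointwise regret, both measured against the best of all scoring functions. Mao et al. (2024) related the bipartite RankBoost and AdaBoost losses within a given hypothesis space.

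With more classes, pointwise methods include thresholded ensembles (Lin and Li, 2006) and binary decompositions (Fürnkranz et al., 2009). Uematsu and Lee (2015) connected the population optima of multipartite ranking and ordinal regression, and Dembczyński et al. (2012) proved that pointwise losses are consistent for multilabel ranking. These last two comparisons are again made over all scoring functions. The theorem of Rudin and Schapire is different in that it holds however poorly the weak rankers fit the data. We know of no earlier work that determines the best guarantee of this kind beyond two classes.

Section 3 gives the upper bounds and Section 4 the lower bounds. The proofs are in Sections 5 and 6. All results concern the training set.

## 2. Notation

Let $\mathcal Y$ be a finite set of labels with a nonempty asymmetric relation $\succ$. We call $\succ$ a *partial order* when it is transitive. A sample consists of $m$ instances with labels $y_1,\dots,y_m$, and $(i,k)$ is a *crucial pair* if $y_i\succ y_k$. We identify a scoring function with its vector of values $f\in\mathbb R^m$, so a *hypothesis space* is a nonempty set $\mathcal F\subseteq\mathbb R^m$. RankBoost's objective and the misranking error are

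$$R(f)=\sum_{y_i\succ y_k}e^{-(f_i-f_k)},\qquad \operatorname{err}(f)=\sum_{y_i\succ y_k}\mathbf 1_{[f_i\le f_k]}\le R(f).$$

A *pointwise learner* inspects $y_1,\dots,y_m$ and chooses a nonempty set $\Theta$ and losses $\phi_a:\mathbb R\times\Theta\to[0,\infty)$ for $a\in\mathcal Y$. It then minimizes

$$V(f)=\inf_{\theta\in\Theta}F(f,\theta),\qquad F(f,\theta)=\sum_{i=1}^m\phi_{y_i}(f_i,\theta)$$

over $\mathcal F$. The set $\Theta$ is arbitrary and may be infinite-dimensional. The learner is *convex* if $V$ is always convex, which holds for example when the losses are jointly convex. AdaBoost, logistic regression, hinge loss minimization, least squares and the usual threshold methods for ordinal regression are convex pointwise learners, with or without class weights.

A *minimizing sequence* is a sequence $f^{(t)}\in\mathcal F$ with $V(f^{(t)})\to\inf_{\mathcal F}V$. A learner *guarantees the factor* $\kappa$ on a family of hypothesis spaces if

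$$\limsup_{t\to\infty}R(f^{(t)})\le\kappa\inf_{\mathcal F}R$$

for every sample, every $\mathcal F$ in the family, and every minimizing sequence.

We use two measures of the complexity of $\succ$. A sequence of label pairs $(a_1,b_1),\dots,(a_d,b_d)$ is *triangular* if

$$a_j\succ b_j\ \text{ for all } j,\qquad a_i\not\succ b_j\ \text{ whenever } i<j.$$

The *triangular rank* $\tau$ is the greatest length of such a sequence. The *partition number* $\sigma$ is the least number of rectangles $A\times B$ that partition $\{(a,b):a\succ b\}$. We have $\tau=1$ exactly when the relation is a single rectangle, which is the *bipartite* case.

An order is *series-parallel* if it can be built from single labels by two operations: disjoint union, and stacking one order entirely above another.

**Lemma 1** *Always $\tau\le\sigma$. For a series-parallel order, both equal the number of stacking operations used to build it.*

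Thus $L$ grades give $\tau=L-1$. If instances are compared only within queries, we take the label to be the pair (query, grade), and the values of $\tau$ add over the queries.

Finally, for a probability vector $x$ let $H(x)=-\sum_jx_j\ln x_j$, and define

$$\Lambda(d)=\max_{x}\ e^{H(x)}\sum_{j=1}^dx_j^2,$$

where the maximum is over probability vectors of length $d$.

**Lemma 2** *We have $\Lambda(1)=1$. For $d\ge2$ we have $\Lambda(d)>1$, and the maximum is attained at a vector $(p,q,\dots,q)$ with $p>q>0$. As $d\to\infty$,*
$$\Lambda(d)=(1+o(1))\frac{4d}{e^2\ln^2d}.$$

Both lemmas are proved in the Appendix. The extremal shape in Lemma 2 is familiar from the work of Harremoës and Topsøe (2001). Numerically, $\Lambda(2)\approx1.14$, $\Lambda(3)\approx1.25$ and $\Lambda(4)\approx1.35$.

## 3. Approximate Equivalences beyond the Bipartite Case

Partition the relation into rectangles $A_j\times B_j$, $j=1,\dots,\sigma$, and give each rectangle its own intercept:

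$$F(f,\theta)=\sum_{j=1}^\sigma\Big[\sum_{y_i\in A_j}e^{-(f_i-\theta_j)}+\sum_{y_k\in B_j}e^{f_k-\theta_j}\Big],\qquad\theta\in\mathbb R^\sigma.\tag{1}$$

This is AdaBoost's objective on a sample containing one copy of each instance for each rectangle in which its label occurs. The indicators of the rectangles serve as additional weak classifiers.

**Theorem 3** *(AdaBoost with one intercept per rectangle) For every relation, the convex pointwise learner (1) guarantees the factor $\Lambda(\sigma)$ on convex hypothesis spaces.*

For $\sigma=1$ this recovers the fact that AdaBoost minimizes RankBoost's objective. In general, if $R_j$ is the part of $R$ coming from rectangle $j$, then (1) minimizes $\sum_j\sqrt{R_j}$ in place of $\sum_jR_j$. The theorem bounds the cost of the square roots.

A second learner depends only on $\tau$. It gives each label $a$ a floor $\theta_a^-$ and a ceiling $\theta_a^+$:

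$$F(f,\theta)=\sum_{i=1}^m\Big[e^{\theta^-_{y_i}-f_i}+e^{f_i-\theta^+_{y_i}}\Big],\qquad\text{subject to }\theta_a^-\ge\theta_b^+\text{ whenever }a\succ b.\tag{2}$$

On a rating scale this reduces to the ORBoost-LR objective of Lin and Li (2006) with ordered thresholds.

**Theorem 4** *(AdaBoost with constrained intercepts) For every relation, the convex pointwise learner (2) satisfies*
$$2\sqrt{R(f)}\le V(f)\le2\sqrt{\tau R(f)}\qquad\text{for all }f.$$
*It therefore guarantees the factor $\tau$ on all hypothesis spaces.*

## 4. Lower Bounds for Pointwise Learners

One might hope to improve on these factors with another loss or more parameters. One might also suspect that the gap reflects only badly calibrated scores, and that the ranked list itself is as good as RankBoost's. Our main theorem rules out both possibilities. We write $\psi\circ f$ for the result of applying $\psi:\mathbb R\to\mathbb R$ to every score.

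**Theorem 5** *(Lower bound for convex learners) Let $\succ$ be a partial order with $\tau\ge2$. Fix a convex pointwise learner, a number $\kappa<\Lambda(\tau)$, and a number $C>0$. There are a sample, a hypothesis space $\mathcal F$ on which $R$ attains its minimum, and a minimizing sequence $f^{(t)}$ for the learner, such that for every $t$ and every minimizer $g^*$ of $R$ over $\mathcal F$:*

*(a) $R(\psi\circ f^{(t)})>\kappa R(g^*)$ for every nondecreasing $\psi$;*

*(b) $\operatorname{err}(f^{(t)})>C\operatorname{err}(g^*)$.*

*The space $\mathcal F$ can be taken to be a linear space of dimension at most two. Alternatively, it can be taken to be the set of nonnegative combinations of finitely many $\{0,1\}$-valued weak rankers.*

If $V$ has a unique minimizer over this $\mathcal F$, then (a) and (b) hold for that minimizer.

By Lemma 1 and Theorem 3, **for series-parallel orders the best factor that a convex pointwise learner can guarantee on linear spaces is exactly $\Lambda(\tau)$.** For other partial orders it lies between $\Lambda(\tau)$ and $\min\{\tau,\Lambda(\sigma)\}$, so it is determined up to a factor $O(\ln^2\tau)$.

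When the hypothesis space is unrestricted, Theorem 4 is optimal for every relation.

**Theorem 6** *(Lower bound for all learners) Let $\succ$ be any relation with $\tau\ge2$. Fix a pointwise learner, convex or not, and $\kappa<\tau$. There are a sample and a hypothesis space $\{f,g\}$ with $V(f)\le V(g)$ and $R(f)>\kappa R(g)$. If $\succ$ is a partial order, we can also ensure that $R(\psi\circ f)>\kappa R(g)$ for every $\psi$.*

Both theorems start from the fact that a pointwise loss is linear in the number of poorly scored instances in a part of the sample, while $R$ is quadratic in that number. Theorem 6 follows quickly from this. For Theorem 5 we must change the number of poorly scored instances by moving along a line of scoring functions. We achieve this with geometric score distributions, for which multiplying the mass of the tail has almost the same effect as translating it.

### 4.1 A Consequence for Multilabel Algorithms

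Rudin and Schapire (2009, Section 5.1) transfer their equivalence to AdaBoost.MH and AdaBoost.MR. The ranking objective they display compares every relevant (example, class) pair with every irrelevant one. It is bipartite, so their argument applies to it.

The original AdaBoost.MR of Schapire and Singer (1999) compares classes only within one example. With $Q$ examples, its relation is that of $Q$ bipartite queries, so $\tau=Q$. In our construction all queries have the same numbers of relevant and irrelevant items, so that algorithm's per-example normalization is a constant. Hence, when the number of classes is unrestricted, AdaBoost.MH cannot guarantee a factor below $\Lambda(Q)$ for the original objective. This remains true with a separate intercept for each example.

## 5. Proofs from Section 3

**Proof** *(of Theorem 3)* Minimizing (1) over $\theta$ gives $V=2\sum_jr_j$, where

$$r_j(f)^2=\Big(\sum_{y_i\in A_j}e^{-f_i}\Big)\Big(\sum_{y_k\in B_j}e^{f_k}\Big),\qquad R=\sum_jr_j^2.$$

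Discard the rectangles that contain no crucial pair of the sample. Each remaining $r_j$ is positive, and $\ln r_j$ is convex.

Let $v=\inf_{\mathcal F}\sum_jr_j$, and let $f^{(t)}$ be a minimizing sequence. If $v=0$, then $R(f^{(t)})\to0$ and we are done. Otherwise, pass to a subsequence along which $R(f^{(t)})$ tends to its upper limit and $r_j(f^{(t)})\to vx_j$ for some probability vector $x$. The upper limit is then $v^2\sum_jx_j^2$.

Fix $g\in\mathcal F$ and $0<\varepsilon<1$. Since $(1-\varepsilon)f^{(t)}+\varepsilon g\in\mathcal F$, convexity of $\ln r_j$ gives $v\le\sum_jr_j(f^{(t)})^{1-\varepsilon}r_j(g)^\varepsilon$. In the limit,

$$v\le\sum_{x_j>0}(vx_j)^{1-\varepsilon}r_j(g)^\varepsilon.$$

Equality holds at $\varepsilon=0$, so the derivative of the right side there is nonnegative. That is, $\prod r_j(g)^{x_j}\ge\prod(vx_j)^{x_j}$, with products taken over $x_j>0$. The weighted inequality of arithmetic and geometric means now gives

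$$R(g)\ge\sum_{x_j>0}x_j\frac{r_j(g)^2}{x_j}\ge\prod\Big(\frac{r_j(g)^2}{x_j}\Big)^{x_j}\ge\prod(v^2x_j)^{x_j}=v^2e^{-H(x)}.$$

Hence $v^2\sum_jx_j^2\le\Lambda(\sigma)R(g)$. ∎

The next proof uses a random ordering of the Caro–Wei type. The inequality it yields is a relative of a lemma of Alon et al. (2013) on acyclic subgraphs.

**Proof** *(of Theorem 4)* Put $P_a=\sum_{y_i=a}e^{-f_i}$ and $N_b=\sum_{y_k=b}e^{f_k}$. Then

$$R=\sum_{a\succ b}P_aN_b,\qquad F=\sum_aP_ae^{\theta_a^-}+\sum_bN_be^{-\theta_b^+}.$$

By the constraints, the product of the two sums in $F$ is at least $R$. So $V\ge2\sqrt R$.

For the upper bound we may assume that every $N_b$ is positive, by increasing them slightly and taking a limit. If no label is below $a$, then $\theta_a^-$ is unconstrained and its term can be sent to zero. The same holds for $\theta_b^+$ if no label is above $b$. We omit these terms.

Let $N_{\prec a}=\sum_{b\prec a}N_b$, and let $a(b)$ minimize $N_{\prec a}$ over $a\succ b$. For $\nu>0$, the choice $e^{\theta_a^-}=\nu N_{\prec a}$ and $e^{\theta_b^+}=\nu N_{\prec a(b)}$ is feasible. It gives

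$$V\le\nu R+\frac1\nu\sum_b\frac{N_b}{N_{\prec a(b)}}.$$

Give each label $b$ an independent exponential clock of rate $N_b$. Call $b$ *early* if its clock rings first among the labels below $a(b)$. The last sum is the expected number of early labels.

List the early labels as $b_1,b_2,\dots$ in reverse order of ringing. If $i<j$, then $b_j$ rang before $b_i$, so $a(b_i)\not\succ b_j$. The pairs $(a(b_i),b_i)$ are therefore triangular, and the sum is at most $\tau$. Optimizing over $\nu$ gives $V\le2\sqrt{\tau R}$.

For a minimizing sequence it follows that $\limsup R(f^{(t)})\le(\inf_{\mathcal F}V)^2/4\le\tau\inf_{\mathcal F}R$. ∎

## 6. Proofs from Section 4

### 6.1 The Sample and Its Scoring Functions

Fix a triangular sequence $(a_1,b_1),\dots,(a_\tau,b_\tau)$. The sample has $\tau$ groups of equal size. Group $j$ is made of *couples*, each consisting of an upper instance labeled $a_j$ and a lower instance labeled $b_j$. A couple in group $j$ has *position* $z$ if its upper and lower scores are $jD+z$ and $jD-z$, where $D$ is a large number.

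Fix a rational $\omega>1$ and a large integer $n$, and put

$$\delta=\ln\omega,\qquad\xi=1-1/\omega,\qquad\zeta=\delta\omega^{-2n}.$$

We divide each group into *cells*, which are the *levels* $-n,\dots,n$ and a *cluster* $*$. Levels with $|\ell|<n$ are *interior*. For a parameter $x\in[0,1]$, the cells have the following positions and masses.

| cell $c$ | position $z_c$ | mass $\mu_x(c)$ |
|---|---|---|
| level $-n$ | $-n\delta$ | $x\omega^{-n}$ |
| interior level $\ell$ | $\ell\delta$ | $x\xi\omega^\ell$ |
| level $n$ | $n\delta$ | $\omega^n-x\omega^{n-1}$ |
| cluster $*$ | $-\zeta/n$ | $\lceil n^{3/4}\rceil$ |

The total mass does not depend on $x$, and $\mu_x(n)\ge\xi\omega^n$. For $\ell<n$, the levels up to $\ell$ have total mass $x\omega^\ell$. Summation by parts therefore gives, for any function $\Phi$,

$$\sum_c\mu_x(c)\Phi(z_c)=(\text{terms free of }x)-x\sum_{\ell=-n}^{n-1}\omega^\ell\big[\Phi(z_{\ell+1})-\Phi(z_\ell)\big].\tag{3}$$

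For a rational probability vector $x=(x_1,\dots,x_\tau)$, let $f^x$ be a scoring function that puts $M\mu_{x_j}(c)$ couples of group $j$ at position $z_c$. We use only finitely many vectors $x$, and we choose $M$ so that all the counts are integers. **The labeled sample is the same for every $x$**, so the learner uses the same losses for all the $f^x$.

A *displacement* of $f^x$ is a vector $h\in\mathbb R^m$ that adds some amount $h_j(c)$ to the position of every couple in cell $c$ of group $j$.

We choose $n$ large, then $D$ large in terms of $n$, and $M$ last. Asymptotic notation refers to $n\to\infty$, uniformly in $D$, $M$ and the learner. Put $U=M\xi(2n-1)$.

**Lemma 7** *Let $\succ$ be a partial order.*

*(a) For every function $\psi$, we have $R(\psi\circ f^x)\ge U^2\sum_jx_j^2$.*

*(b) In every crucial pair between different groups, the preferred instance is in the group with the larger index.*

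*(c) Let $h$ be a displacement with entries $O(1)$ that equals $u_j$ on all interior levels of group $j$. For $D$ large,*
$$R(f^x+h)=U^2\Big(\sum_jx_j^2e^{-2u_j}+o(1)\Big).$$

**Proof** Within a group, the crucial pairs are exactly the pairs of an upper and a lower instance.

(a) In group $j$, the upper instances at level $\ell$ and the lower instances at level $-\ell$ have the same score. Let $\psi_\ell$ be its image under $\psi$. By the Cauchy–Schwarz inequality, the group contributes at least

$$M^2\Big(\sum_{|\ell|<n}x_j\xi\omega^\ell e^{-\psi_\ell}\Big)\Big(\sum_{|\ell|<n}x_j\xi\omega^{-\ell}e^{\psi_\ell}\Big)\ge U^2x_j^2.$$

(b) Let $i<j$. If $a_i$ or $b_i$ were above $a_j$ or $b_j$, transitivity would give $a_i\succ b_j$, which is false.

(c) The loss within a group is $(\sum e^{-z})^2$, where the sum runs over the positions of its couples. The interior levels contribute $Ux_je^{-u_j}$ to this sum, and the other three cells contribute $O(Mn^{3/4})$. By (b), the loss between groups is at most $M^2$ once $D$ is large. The required size of $D$ does not depend on $M$. ∎

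### 6.2 Arbitrary Learners

We use the concavity of a minimized loss as a function of the data distribution. This is a standard tool in the theory of elicitation (see Lambert et al., 2008).

**Proof** *(of Theorem 6)* For fixed $\theta$, the loss $F(f^x,\theta)$ is affine in $x$. Let $e_j$ be the coordinate vectors, and let $g=f^{(1/\tau,\dots,1/\tau)}$. Then $V(g)\ge\frac1\tau\sum_jV(f^{e_j})$, so some $f=f^{e_j}$ satisfies $V(f)\le V(g)$. For a partial order, Lemma 7 gives $R(\psi\circ f)\ge U^2$ and $R(g)=U^2(1/\tau+o(1))$, as required.

For a general relation we change the construction. Each group now has $\tau$ couples. The function $f^x$ gives upper and lower scores $jD-G$ and $jD+G$ to $\tau x_j$ *active* couples of group $j$, and gives score zero to all other instances.

An active upper instance of group $i$ can be preferred to an active lower instance of group $j$ only if $i\ge j$, and such a pair costs $e^{2G-(i-j)D}$. Every other crucial pair costs at most $e^{G+\tau D}$. Letting $G\to\infty$ and then $D\to\infty$, we get $R(f^x)/(\tau^2e^{2G})\to\sum_jx_j^2$. The same choice of $f$ and $g$ completes the proof. ∎

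### 6.3 Convex Learners

We may assume $\kappa>1$. For $p>q>0$ with $p+(\tau-1)q=1$, and for $u>0$, put

$$S=p^2+(\tau-1)q^2,\qquad T=p^2e^{-2u}+(\tau-1)q^2e^{2\omega up/(1-p)}.$$

At $\omega=1$ and $u=\frac{1-p}2\ln\frac pq$ we have $T=p^pq^{1-p}=e^{-H(p,q,\dots,q)}$. By Lemma 2 and continuity, we can fix rational $p$ and $q$, a rational $\omega>1$, and a positive $u\in\delta\mathbb Q$ such that $S/T>\kappa$. Since $T>(\tau-1)q^2$, we can also fix $u'>0$ with

$$p^2e^{-2u'}+(\tau-1)q^2\le T.$$

We take $D\in\delta\mathbb Q$.

Let $x^{(j)}$ have $p$ in coordinate $j$ and $q$ elsewhere, and put

$$v_j=\inf_{\lambda\ge0}V\big(\lambda f^{x^{(j)}}\big).$$

Choose $j_0$ to minimize $v_j$, and write $v=v_{j_0}$ and $f=f^{x^{(j_0)}}$. Call group $j_0$ *heavy* and the other groups *light*. When the group is understood, $\mu$ denotes its masses.

We define two displacements of $f$. With $K=pu(\omega-1)$, the displacement $h^+$ is the sum of three moves.

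1. In the heavy group, raise each level $\ell>-n$ by $K\omega^{\ell-1}/\mu(\ell)$.
2. In each light group, lower each level $\ell<n$ by $K\omega^\ell/((\tau-1)\mu(\ell))$.
3. In every group, raise the cluster by $\zeta$ and lower level $-n$ by $\zeta\mu(*)/\mu(-n)$.

The displacement $h^-$ is the sum of two moves.

4. In the heavy group, raise each level $\ell<n$ by $u'$ and lower level $n$ by $u'p/(\omega-p)$.
5. In every group, raise the cluster by $\zeta$ and lower level $n$ by $\zeta\mu(*)/\mu(n)$.

All entries of $h^\pm$ are $O(1)$. On interior levels, $h^+$ equals $u$ in the heavy group and $-\omega up/(1-p)$ in the light groups. The corresponding values of $h^-$ are $u'$ and $0$. Lemma 7 gives $R(f+h^\pm)\le U^2(T+o(1))$. Since $R$ is convex, for large $n$ every convex combination $h$ of $h^+$ and $h^-$ satisfies

$$\kappa R(f+h)<SU^2\le R(\psi\circ f)\qquad\text{for all }\psi.\tag{4}$$

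Thus RankBoost gains by moving from $f$ in any of these directions. The next lemma will let us pick one in which the learner gains nothing.

**Lemma 8** *If $V(0)>v$, there is a vector $\gamma\in\mathbb R^m$ such that*
$$V(g)\ge v+\gamma\cdot g\ \text{ for all }g,\qquad\gamma\cdot f=0,\qquad\gamma\cdot h^-\le0\le\gamma\cdot h^+.$$

**Proof** Some positive multiple of $f$ has a value below $V(0)$. By convexity, every negative multiple has a value above $V(0)$. Hence the function

$$W(g)=\inf_{\lambda\in\mathbb R}V(\lambda f+g)$$

satisfies $W(0)=v$. It is finite, convex, and constant in the direction $f$. Let $\gamma$ be a subgradient of $W$ at $0$. Since $V\ge W$, the first two assertions hold.

Permuting the couples within a cell leaves $W$ unchanged. By averaging, we may assume that it also leaves $\gamma$ unchanged. For a couple in cell $c$ of group $j$, let $w_j(c)$ be the entry of $\gamma$ at its upper instance minus the entry at its lower instance. For every displacement $h$,

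$$\gamma\cdot h=M\sum_j\sum_c\mu(c)\,w_j(c)\,h_j(c).\tag{5}$$

Given $\varepsilon>0$, choose $\lambda\ge0$ and $\theta$ with $F(\lambda f,\theta)\le v+\varepsilon$. Because $V$ is continuous and $V(0)>v$, there is $\lambda_0>0$ such that $\lambda\ge\lambda_0$ for all small $\varepsilon$. Define

$$\Phi_j(z)=\frac1\lambda\Big[\phi_{a_j}\big(\lambda(jD+z),\theta\big)+\phi_{b_j}\big(\lambda(jD-z),\theta\big)\Big].$$

Let $f'$ be obtained from $f$ by moving a single couple of group $j$ from position $z_c$ to position $z$. Then

$$v+\varepsilon+\lambda\big[\Phi_j(z)-\Phi_j(z_c)\big]\ge F(\lambda f',\theta)\ge V(\lambda f')\ge v+\lambda w_j(c)(z-z_c),$$

and so

$$\Phi_j(z)-\Phi_j(z_c)\ge w_j(c)(z-z_c)-\varepsilon/\lambda_0.\tag{6}$$

Apply (6) in both directions between two cells, add, and let $\varepsilon\to0$. This shows that $w_j(c)$ is nondecreasing in $z_c$.

Each of moves 3, 4 and 5 preserves the mean position in each group. In move 3 the raised cell lies above the lowered one, so its contribution to (5) is nonnegative. In moves 4 and 5 the raised cells lie below the lowered one, so $\gamma\cdot h^-\le0$.

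It remains to treat moves 1 and 2, and here we use the choice of $j_0$. Put

$$J_j=\sum_{\ell=-n}^{n-1}\omega^\ell\big[\Phi_j(z_{\ell+1})-\Phi_j(z_\ell)\big].$$

For a light group $j$, identity (3) gives

$$\lambda M(p-q)(J_{j_0}-J_j)=F\big(\lambda f^{x^{(j)}},\theta\big)-F(\lambda f,\theta)\ge v_j-v-\varepsilon\ge-\varepsilon.$$

By (6), in every group,

$$\delta w_j(\ell)-\varepsilon/\lambda_0\le\Phi_j(z_{\ell+1})-\Phi_j(z_\ell)\le\delta w_j(\ell+1)+\varepsilon/\lambda_0.$$

Use the upper estimate in $J_{j_0}$ and the lower estimate in $J_j$, and let $\varepsilon\to0$ with the sample fixed. We obtain

$$\sum_{\ell=-n+1}^{n}\omega^{\ell-1}w_{j_0}(\ell)-\sum_{\ell=-n}^{n-1}\omega^\ell w_j(\ell)\ge0.$$

By (5), moves 1 and 2 together contribute $MK$ times the average of the left side over the light groups. Hence $\gamma\cdot h^+\ge0$. ∎

For part (b) of the theorem we must also control RankBoost's solution.

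**Lemma 9** *Let $h$ be a convex combination of $h^+$ and $h^-$. For $n$ and $D$ large, uniformly in $h$, the set of $(\lambda,s)\in\mathbb R^2$ with $R(\lambda f+sh)\le R(f+h)$ is compact. On this set,*
$$\operatorname{err}(\lambda f+sh)=O(M^2n\ln n).$$

**Proof** Let $g=\lambda f+sh$ belong to the set.

*Bounds on $\lambda$ and $s$.* By (4), every multiple of $f$ has loss at least $SU^2$. If $s\le0$, the segment from $g$ to $f+h$ would contain such a multiple, contradicting the convexity of $R$. So $s>0$. Moreover $R(g)\ge e^{-2s\|h\|_\infty}SU^2$, so (4) gives $s\ge s_0$ for a constant $s_0>0$.

In a given group, let $z'_c=\lambda z_c+sh(c)$ and $\rho(c)=\mu(c)e^{-z'_c}$. The loss within the group is $(M\sum_c\rho(c))^2$, and it is at most $U^2$. Hence

$$\sum_c\rho(c)\le2n.\tag{7}$$

In a light group we have $h(n)\le0$, $h(-n)\le0$, and $h(n)+h(-n)\le-\zeta\omega^{-n}$. Also

$$\rho(n)\ge\xi\,\omega^{(1-\lambda)n}e^{-sh(n)},\qquad\rho(-n)=q\,\omega^{(\lambda-1)n}e^{-sh(-n)}.$$

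Applying (7) to each of these gives $|\lambda-1|=O(\ln n/n)$. Applying it to their product bounds $s$ from above, independently of $D$, $M$ and $h$. This proves compactness.

Under $g$, consecutive groups are centered $\lambda D\ge D/2$ apart, and the $z'_c$ are bounded independently of $D$. By Lemma 7(b), for large $D$ no crucial pair between groups is misranked.

*Errors within a group.* The upper instances of cell $c$ are misranked against the lower instances of cell $c'$ exactly when $z'_c+z'_{c'}\le0$. We then say that the two cells *conflict*. They account for $M^2\mu(c)\mu(c')$ errors, and

$$\mu(c)\mu(c')\le\rho(c)\rho(c').\tag{8}$$

On interior levels $h$ is constant, so $\rho(\ell+1)/\rho(\ell)=\omega^{1-\lambda}$. Thus $\rho$ changes by a bounded factor over any $\lfloor n/\ln n\rfloor$ consecutive interior levels. By (7), $\rho(\ell)=O(\ln n)$ at every interior level.

Fix a cell $c$, and let $\ell$ be the highest interior level in conflict with it, if there is one. The levels up to $\ell$ have total mass $\mu(\ell)/\xi$. By (8), the conflicts between $c$ and interior levels therefore account for $O(M^2\rho(c)\ln n)$ errors. Summing over $c$ gives $O(M^2n\ln n)$.

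Three kinds of pairs remain.

- Pairs involving level $-n$ number at most $2M^2\omega^{-n}(\omega^n+\mu(*))=O(M^2)$.
- Level $n$ cannot conflict with itself or with the cluster. Otherwise the left side of (8) would be exponential in $n$, while the right side is at most $4n^2$.
- The cluster does not conflict with itself, because $z'_*=\zeta(s-\lambda/n)>0$ for large $n$. ∎

**Proof** *(of Theorem 5)* In each of two cases we construct both a linear space and a cone $\mathcal F_0$ for which (a) and (b) hold. We then realize the cone with binary weak rankers.

*Case 1: $V(0)>v$.* Take $\gamma$ from Lemma 8. For the linear space, choose a convex combination $h$ of $h^+$ and $h^-$ with $\gamma\cdot h=0$, and use the span of $f$ and $h$. For the cone, take $h=h^+$ and let $\mathcal F_0$ consist of the nonnegative combinations of $f$ and $f+h$.

On either set $\gamma\cdot g\ge0$, so $V\ge v$. Hence there is a minimizing sequence consisting of positive multiples of $f$. By Lemma 9, $R$ attains its minimum, and (4) gives (a). Every positive multiple of $f$ strictly misranks all pairs within a cluster, so its error is at least $M^2n^{3/2}$. Lemma 9 then gives (b) for large $n$.

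*Case 2: $V(0)=v$.* Use the line $\mathbb Rf$, or the ray $\mathcal F_0=\{\lambda f:\lambda\ge0\}$. On both, $R$ attains its minimum, because $f$ has crucial pairs with score differences of both signs. By Lemma 7(c),

$$\operatorname{err}(g^*)\le R(g^*)\le R(f)=O(M^2n^2).$$

On both, the learner has a minimizing sequence of nonpositive multiples of $f$. Such a function misranks all pairs within level $n$ of a group, even after a nondecreasing $\psi$ is applied. There are at least $M^2\xi^2\omega^{2n}$ of these pairs, so (a) and (b) hold for large $n$.

*Binary weak rankers.* For large $D$, the entries of the generators of $\mathcal F_0$ are positive rational multiples of $\delta$, and their values do not depend on $M$. So there are $\nu>0$ and an integer $Z$ such that, for every possible $j_0$, all these entries lie in $\{\nu,2\nu,\dots,Z\nu\}$. Choose $M$ so that every cell splits into blocks of $Z$ couples, and number the couples of each block $0,\dots,Z-1$.

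For each generator $g$ and each $r\in\{0,\dots,Z-1\}$, define a binary weak ranker. At an instance $i$ belonging to couple number $e$, it equals $1$ exactly when

$$(e+r)\bmod Z<g_i/\nu.$$

These $Z$ weak rankers sum to $g/\nu$. Let $\mathcal F$ be the set of nonnegative combinations of all the weak rankers, so that $\mathcal F\supseteq\mathcal F_0$.

Cyclically shifting all blocks at once preserves the labels, and hence preserves $V$ and $R$. Averaging over the $Z$ shifts maps $\mathcal F$ into $\mathcal F_0$. By convexity, each of $V$ and $R$ has the same infimum on $\mathcal F$ as on $\mathcal F_0$. Our minimizing sequence is therefore still minimizing. By strict convexity of the exponential, all minimizers of $R$ over $\mathcal F$ have the same score differences on crucial pairs, and so the same error. Thus (a) and (b) hold for $\mathcal F$.

Finally, each of our hypothesis spaces is closed and convex. If $V$ has a unique minimizer on it, every minimizing sequence converges to that minimizer. It is then a positive multiple of $f$ in Case 1 and a nonpositive multiple in Case 2, so (a) and (b) hold for it as well. ∎

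## 7. Conclusions

Among partial orders, a convex pointwise learner can be equivalent to RankBoost only in the bipartite case. For ratings, queries and other series-parallel orders, the equivalence of objectives survives on convex hypothesis spaces with the factor $\Lambda(\tau)$. AdaBoost attains this factor, and no convex pointwise learner improves it. Over arbitrary hypothesis spaces the optimal factor is $\tau$. The equality of misranking errors has no constant-factor extension for convex pointwise learners.

## 8. Open Problems and Future Work

We have not determined the exact factor on linear spaces for partial orders with $\tau<\sigma$. It may still be $\Lambda(\tau)$. We also do not know whether a nonconvex pointwise learner can beat $\Lambda(\tau)$ on linear spaces, since Theorem 6 uses a nonconvex hypothesis space.

Our samples are large, and it would be useful to know the best factor for a given $m$. The lower bounds also concern the form of the objective and say nothing about running time. In particular, they do not cover penalties on the coefficients, losses chosen after inspecting the features, or saddle-point formulations such as that of Ying et al. (2016).

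## Appendix A. Proofs of Lemmas 1 and 2

**Proof** *(of Lemma 1)* A rectangle containing two pairs $(a_i,b_i)$ and $(a_j,b_j)$ of a triangular sequence, with $i<j$, would also contain $(a_i,b_j)$. This pair is not in the relation, so $\tau\le\sigma$.

In a series-parallel order, each stacking adds one rectangle. So $\sigma$ is at most the number of stackings. We build a triangular sequence of that length by induction. For a disjoint union, concatenate the two sequences. For a stacking, list first the sequence of the lower order, then one pair $(a,b)$ with $a$ minimal in the upper order and $b$ maximal in the lower order, and then the sequence of the upper order. ∎

**Proof** *(of Lemma 2)* Write $S=\sum_jx_j^2$. Jensen's inequality gives $H(x)+\ln S\ge0$, with equality only if $x$ is uniform on its support. So $\Lambda(d)>1$ for $d\ge2$, and a maximizer is not uniform. A maximizer has no zero entry, because the entropy has infinite inward derivative there.

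At a maximizer, $-\ln x_j+2x_j/S$ is the same for all $j$. The function $z\mapsto-\ln z+2z/S$ is strictly convex with its minimum at $S/2$. Hence the entries take exactly two values $q<S/2<p$. Suppose two entries equal $p$, and replace them by $p+\varepsilon$ and $p-\varepsilon$. The second derivative of $H+\ln S$ at $\varepsilon=0$ is then $-2/p+4/S>0$, a contradiction. So exactly one entry equals $p$.

For large $d$, the choice $p=2/\ln d$ gives

$$\Lambda(d)\ge p^2(d-1)^{1-p}=(1+o(1))\frac{4d}{e^2\ln^2d}.$$

Conversely, given $x$, let $\beta$ be the total mass of the entries exceeding $\ln^{-3}d$. There are at most $\ln^3d$ such entries. With $\Gamma=\ln d-3\ln\ln d$, we have

$$S\le\beta^2+\ln^{-3}d,\qquad H(x)\le H(\beta,1-\beta)+\ln d-\beta\Gamma.$$

Using also $e^{H(x)}\le d$, we obtain

$$e^{H(x)}S\le d\,\beta^2e^{-\beta\Gamma}e^{H(\beta,1-\beta)}+d\ln^{-3}d.$$

If $\beta\le\Gamma^{-1/2}$, then $e^{H(\beta,1-\beta)}=1+o(1)$ and $\beta^2e^{-\beta\Gamma}\le4/(e\Gamma)^2$. Otherwise the first term is at most $2de^{-\sqrt\Gamma}=o(d/\ln^2d)$. ∎

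## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 2014.

N. Alon, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. From bandits to experts: A tale of domination and independence. In *NIPS*, 2013.

K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate losses. In *ICML*, 2012.

Ş. Ertekin and C. Rudin. On equivalence relationships between classification and ranking algorithms. *Journal of Machine Learning Research*, 12:2905–2929, 2011.

Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4:933–969, 2003.

J. Fürnkranz, E. Hüllermeier, and S. Vanderlooy. Binary decomposition methods for multipartite ranking. In *ECML PKDD*, 2009.

P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory*, 47(7), 2001.

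W. Kotłowski, K. Dembczyński, and E. Hüllermeier. Bipartite ranking through minimization of univariate loss. In *ICML*, 2011.

N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *ACM Conference on Electronic Commerce*, 2008.

H.-T. Lin and L. Li. Large-margin thresholded ensembles for ordinal regression: Theory and practice. In *ALT*, 2006.

A. Mao, M. Mohri, and Y. Zhong. Enhanced $H$-consistency bounds. arXiv:2407.13722, 2024.

C. Rudin, C. Cortes, M. Mohri, and R. E. Schapire. Margin-based ranking meets boosting in the middle. In *COLT*, 2005.

C. Rudin and R. E. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10:2193–2232, 2009.

R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

K. Uematsu and Y. Lee. Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37(5), 2015.

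Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. In *NIPS*, 2016.
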